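# Universal and distributed self-tuning of bifurcations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give one explicit, time-varying adaptation law that tunes a system of unknown order and structure to its stability boundary from output measurements. The system must have a fixed equilibrium whose linearization is detectable, stable at the lower end of the parameter range and unstable at the upper end. Convergence holds for almost every initial condition. It is local for nonlinear systems with small decaying stimuli, and global for linear systems. No time-invariant law that tunes the scalar integrator to a nonzero, exponentially stable equilibrium has this property. We also consider networks with lossless coupling and cancellable linear losses. For these, a local rule with a common, decaying set point drives *all* eigenvalues to the imaginary axis from almost every initial condition.

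## 1 Introduction

This paper is about the self-tuning problem of Moreau, Sontag and Arcak [1]. A system

$$\dot x=f(x,\mu,u(t)),\qquad y=h(x,u(t)),\tag{1}$$

driven by a stimulus $u$, has an equilibrium that loses stability when $\mu$ crosses an unknown value $\mu_0$. An adaptation law has to bring $\mu$ to that value. Neural integrators and the hair cells of the ear are believed to do this [1, 2, 3].

The problem is solved in [1] for the scalar integrator, and for the linear oscillator with known frequency and measured state. A biological mechanism, however, has no model of the system that it tunes, and it acts alongside many similar mechanisms coupled to it. We address both points.

Our first result concerns the law

$$\mu(t)=\max\Big\{0,\;1-\frac{\ln c(t)}{\ln t}\Big\},\qquad \dot c=t\,|y|^2 .$$

Suppose that the origin is an equilibrium for all $\mu\in[0,1]$, and that its linearization is detectable, stable at $\mu=0$ and unstable at $\mu=1$. Theorem 1 states that this law tunes the system exactly, for almost every initial condition near the equilibrium and for small stimuli of order $1/t$. The order of the system is arbitrary. The bifurcation may be stationary or oscillatory, subcritical, or degenerate. For linear systems the result is global, and a change of weight accommodates every bounded stimulus.

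The gain of this law fades with time. The authors of [1] ask for limitations inherent to self-tuning, and Theorem 2 gives one. Suppose that a time-invariant law tunes the integrator to a nonzero, exponentially stable equilibrium. Then on some third-order linear system it converges to a wrong parameter value, for an open set of initial conditions.

Our second main result concerns networks. Couple $N$ nonlinear hair-cell oscillators through a potential that grows at least quadratically and has a single critical point. Let each cell adjust its own gain from its own velocity:

$$\dot\mu_i=\kappa_i\,(a/t-\dot q_i^{\,2}).$$

Theorem 3 implies that all $2N$ eigenvalues approach the imaginary axis, for almost every initial condition and for stimuli of order $1/t$. Neither the coupling nor the rates $\kappa_i$ need to be small. The same theorem covers linear anti-Hebbian neural networks whose learning rate is proportional to $1/t$.

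We close the introduction with earlier work. Efimov and Fradkov [4] tune nonlinear systems of known structure with unknown parameters, by means of adaptive observers. Rico-Martínez et al. [5] locate bifurcations in experiments by online identification. McClain et al. [6] show that one feedback gain puts the top eigenvalue of a symmetric network on the stability boundary, at a linearly stable equilibrium. We know of no earlier law proved to work without structural information.

For networks, Magnasco, Piro and Cecchi [7] found, by simulation and approximate analysis, that an anti-Hebbian rule keeps all eigenvalues fluctuating near the imaginary axis. Momi et al. [8] ask how local feedback can tune a whole cochlea. They study this numerically, in a more detailed model than ours.

Several ingredients are borrowed. Logarithmic feedback appears in [1], and adaptation driven by output energy comes from universal stabilization [9, 10]. Whether adaptive parameters can converge to destabilizing values is studied in [11, 12]. Our network rule is a Nosé–Hoover thermostat with decreasing temperature, and we use its extended energy [13]. With noise, such thermostats are known to compensate unknown heating [14]. Without noise they need not be ergodic [15], and our proof does not use ergodicity. The use of divergence to obtain almost global convergence is in the spirit of Rantzer [16].

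Throughout, "almost every" refers to Lebesgue measure. Stimuli are continuous functions of time, and exceptional null sets may depend on them. The letter $K$ denotes positive constants, independent of time, that may change from line to line.

## 2 Self-tuning of a system of unknown order

Consider (1) with $x\in\mathbb R^n$ and $\mu\in[0,1]$. Let $f$ and $h$ be of class $C^2$, with $f(0,\mu,0)=0$ and $h(0,0)=0$. Put $A(\mu)=\partial_xf(0,\mu,0)$ and $C=\partial_xh(0,0)$. Let $\alpha(\mu)$ be the largest real part of an eigenvalue of $A(\mu)$. We assume:

- **(H1)** $\alpha(0)<0<\alpha(1)$.
- **(H2)** The pair $(A(\mu),C)$ is detectable for every $\mu\in[0,1]$.

For $t\ge2$ and a real exponent $\beta$, consider the adaptation law

$$\dot c=t^\beta|y|^2,\quad c(2)\ge1,\qquad \mu=\max\Big\{0,\;1-\frac{\ln c}{\ln t}\Big\}.\tag{2}$$

**Theorem 1.** *Assume (H1) and (H2).*

1. *Let $\beta=1$. For every $\rho>0$ there is $\delta>0$ with the following property. If $|u(t)|\le\delta/t$, then every solution of (1)–(2) with $|x(2)|\le\delta$ and $1\le c(2)\le2$ exists for all $t\ge2$ and satisfies $|x(t)|\le\rho$ and $x(t)\to0$. For almost every such initial condition, $\alpha(\mu(t))\to0$.*

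2. *Let $f$ and $h$ be linear in $(x,u)$, let $\beta\in\mathbb R$, and let $u(t)=O(t^{-(\beta+1)/2})$. Then every solution exists for all $t\ge2$ and satisfies $x(t)=o(t^{(1-\beta)/2})$. For almost every initial condition in $\mathbb R^n\times[1,\infty)$, $\alpha(\mu(t))\to0$.*

*In both cases, if $\alpha$ vanishes identically on no interval, then for almost every such initial condition $\mu(t)$ converges to a zero of $\alpha$.*

The proof rests on an asymmetry of the law. Where the system is stable, it releases too little output energy to push $\mu$ down. On the other hand, $\mu$ rises so slowly that an unstable mode has time to appear, unless the initial condition lies in an exponentially small set. The size of that set is estimated with Lemma 1 of the Appendix.

*Proof.* We treat both parts together. Put $v=t^{\beta/2}x$ and $z=t^{\beta/2}y$. Then $\dot c=|z|^2$ and

$$\dot v=g(t,v,\mu):=\frac{\beta}{2t}v+t^{\beta/2}f(t^{-\beta/2}v,\mu,u(t)).$$

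In part 1 we take $\delta\le1$, work in the region $|x|\le1$, and put $\varepsilon=1/t+|x|$. In part 2 we put $\varepsilon=1/t$. In both cases $t^{\beta/2}|u|\le Kt^{-1/2}$, and Taylor's formula gives

$$|g-A(\mu)v|+|z-Cv|\le K(\varepsilon|v|+t^{-1/2}),\tag{3}$$

$$\|\partial_vg-A(\mu)\|\le K\varepsilon,\qquad|\partial_\mu g|\le K(|v|+1),\qquad\|\partial_vz\|\le K.\tag{4}$$

*Step 1: the output energy bounds the state.* For each $\mu$, choose $L$ such that $A(\mu)+LC$ is Hurwitz. Let $P>0$ solve $(A+LC)^TP+P(A+LC)=-4I$. Then $A^TP+PA\le-3I+\|PL\|^2C^TC$. By continuity and a partition of unity, there is a smooth $P(\mu)>0$ with

$$A(\mu)^TP(\mu)+P(\mu)A(\mu)\le-2I+KC^TC\qquad(0\le\mu\le1).$$

The function $\mu(t)$ is locally Lipschitz, and $|\dot\mu|\le(1/t+\dot c/c)/\ln t$ almost everywhere. Let $V=v^TP(\mu)v$. By (3) there is $b>0$ such that, whenever $\varepsilon$ is small enough,

$$\dot V\le-bV+K(\dot c+1)+\frac K{\ln t}\,\frac{\dot c}c\,V.$$

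Small $\varepsilon$ forces large $t$, so we may assume $K/\ln t\le1/2$. Since $c\ge1$,

$$\frac d{dt}\frac Vc\le\Big(K-b\frac Vc\Big)+\frac{\dot c}c\Big(K-\frac12\frac Vc\Big).$$

The right side is negative when $V/c$ is large. Hence there is $\bar\varepsilon>0$ such that

$$|v|^2\le Kc\tag{5}$$

on every interval $[T,T']$ on which $\varepsilon\le\bar\varepsilon$. The constant depends on $T$ and on the solution only through a bound for $|v(T)|$.

*Step 2: an estimate near stable parameter values.* Let $\alpha(m)<0$, and let $P_m>0$ solve $A(m)^TP_m+P_mA(m)=-2I$. By (3), there are a relatively open interval $I_m\subset[0,1]$ containing $m$ and a number $\varepsilon_m>0$ such that

$$\frac d{dt}v^TP_mv\le-|v|^2+K/t\qquad\text{when }\mu\in I_m,\ \varepsilon\le\varepsilon_m.$$

Suppose that these two conditions and (5) hold on $[t_1,t_2]$. Integration gives

$$c(t_2)\le c(t_1)+K\int_{t_1}^{t_2}(|v|^2+1/t)\,dt\le Kc(t_1)\ln t_2.$$

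In terms of $\theta=\ln c/\ln t\ge0$, this reads

$$\theta(t_2)\le\theta(t_1)\frac{\ln t_1}{\ln t_2}+\frac{\ln(K\ln t_2)}{\ln t_2}.\tag{6}$$

The last term tends to zero as $t_2\to\infty$. Note that $\theta=1-\mu$ whenever $\mu>0$.

*Step 3: bounds on the state.* Apply Step 2 with $m=0$, and choose $\sigma\in(0,1/2)$ with $[0,2\sigma]\subset I_0$.

In part 1 we may assume $2\rho\le\min\{1,\bar\varepsilon,\varepsilon_0\}$. Fix the constants in (5) and (6) that correspond to $|v(T)|\le1$. Choose $T\ge1/\rho$ so large that

- the last term of (6) is at most $\sigma$ for $t_2\ge T$;
- $\ln3/\ln T\le1-2\sigma$;
- $KT^{-\sigma}<\rho^2$, with $K$ from (5).

By Gronwall's inequality, a small enough $\delta$ gives $|x|<\rho$, $|v|\le1$ and $c\le3$ on $[2,T]$.

Follow the solution beyond $T$ for as long as $|x|\le\rho$. If $\theta(t_2)>1-2\sigma$, apply (6) from the last earlier time $t_1\ge T$ at which $\theta=1-2\sigma$. This gives $\theta(t_2)\le1-\sigma$. Thus $c\le t^{1-\sigma}$ throughout, and (5) yields $|x|^2\le Kt^{-\sigma}<\rho^2$. The solution therefore never reaches $|x|=\rho$, exists for all time, and satisfies $x\to0$.

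In part 2, solutions exist for all time because $x$ obeys a linear equation with bounded coefficients. Inequality (5) holds for all $t\ge2$, uniformly over compact sets of initial conditions. Letting $t_2\to\infty$ in (6) shows that $\theta\le1-2\sigma$ at arbitrarily late times. As above, it follows that $\theta\le1-\sigma$ eventually. Hence $|x|^2=O(t^{1-\beta-\sigma})$.

From now on we fix a compact set $\mathcal B$ of admissible initial conditions. Uniformly on $\mathcal B$, inequality (5) holds for all $t\ge2$, and $\varepsilon\to0$. For a given solution, let $\Lambda$ be the set of limit points of $\mu(t)$. It is a point or a compact interval.

*Step 4: $\alpha\ge0$ on $\Lambda$.* Suppose that $m\in\Lambda$ and $\alpha(m)<0$, so that $m<1$. If $\Lambda=\{m\}$, then letting $t_2\to\infty$ in (6) gives $\mu\to1$, a contradiction.

Otherwise $I_m$ contains an interval $[p,q]$, with $p<q$, in the interior of $\Lambda$. At arbitrarily late times $\mu$ passes from $q$ down to $p$ without leaving $[p,q]$. During such a passage $\theta$ increases by $q-p$, which contradicts (6).

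*Step 5: $\alpha\le0$ on $\Lambda$ for almost every initial condition.* We use the coordinates $(v,r)$ with $r=\sqrt c$, so that $\dot r=|z|^2/(2r)$. At each time the solutions lie in the convex region

$$r\ge1,\qquad|v|\le Kr,$$

intersected with $|x|\le\rho$ in part 1. In this region $|z|\le Kr$ and $|\partial_r\mu|\le2/(r\ln t)$. By (4),

$$|\partial_\mu g|\,|\partial_r\mu|\le K/\ln t,\tag{7}$$

and the closed-loop vector field has a Lipschitz constant $L_0$ that is independent of $t$. By Gronwall's inequality, the map from the state at time $T$ back to the initial state has Lipschitz constant $e^{L_0T}$. It therefore multiplies volumes by at most $e^{(n+1)L_0T}$.

Let $\alpha(m)>0$, and let $\gamma,\eta$ be given by Lemma 1 for $A(m)$. Choose a relatively open interval $I\ni m$ on whose closure $\mu>0$ and $\|A(\mu)-A(m)\|\le\eta/2$. Choose $\ell$ with

$$\gamma(\ell-1)\ge(n+1)L_0+1.$$

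For an integer $T$, let $\mathcal B_T\subset\mathcal B$ be the compact set of initial conditions for which $\mu(t)\in\bar I$ on $[T,\ell T]$.

Take two such solutions with the same $r(T)$, and put $d=v-v'$. Since $r(t)^2=r(T)^2+\int_T^t|z|^2$, the triangle inequality in $\mathbb R\oplus L^2$ gives

$$|r(t)-r'(t)|\le\Big(\int_T^t|z-z'|^2\Big)^{1/2}\le K\Big(\int_T^t|d|^2\Big)^{1/2}.$$

Integrate (4) and (7) along the segment joining the two states. We obtain, uniformly on $[T,\ell T]$ as $T\to\infty$,

$$|\dot d-A(m)d|\le\Big(\frac\eta2+o(1)\Big)|d|+\frac K{\ln T}\Big(\int_T^t|d|^2\Big)^{1/2}.$$

Moreover $c<t$ on this interval, so the states lie in a ball of radius $K\sqrt T$. For large $T$ Lemma 1 applies, and

$$\operatorname{vol}\mathcal B_T\le KT^{(n+1)/2}e^{(n+1)L_0T-\gamma(\ell-1)T}\le KT^{(n+1)/2}e^{-T}.$$

By the Borel–Cantelli lemma, almost every initial condition belongs to only finitely many $\mathcal B_T$.

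We claim that if $\Lambda$ meets $I$, then the initial condition belongs to infinitely many $\mathcal B_T$. This is clear if $\Lambda$ is a point. Otherwise there is $[p,q]\subset I$, with $0<p<q<1$, that $\mu$ crosses upward on arbitrarily late intervals $[t_1,t_2]$, without leaving $[p,q]$. Since $c$ is nondecreasing,

$$t_2^{\,1-q}=c(t_2)\ge c(t_1)=t_1^{\,1-p}.$$

Thus $t_2/t_1\to\infty$, which proves the claim.

Countably many intervals $I$ cover $\{\alpha>0\}$. Together with Step 4, this shows that $\alpha=0$ on $\Lambda$ for almost every initial condition. The last assertion follows because $\Lambda$ is connected. □

### Discussion of Theorem 1

1. Part 1 applies to the hair-cell model of [1],
$$\ddot q+(\mu_0-\mu)\dot q+\lambda\dot q^3+\omega^2q=u(t),\tag{8}$$
with $0<\mu_0<1$ and $y=q$. The velocity is not measured, $\omega>0$ is unknown, and $\lambda$ may have either sign. Part 2 with $\beta=-1$ allows arbitrary bounded stimuli and measurement errors, at the price of an amplitude that may grow.

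2. The exceptional set cannot be removed, since the solution $x\equiv0$ carries no information. Detectability cannot be dropped, since an unobserved mode may become unstable at any parameter value.

3. No law can tolerate a constant stimulus of prescribed size on all nonlinear systems. For $\dot x=(\mu-\mu_0)x+u$ with $u\equiv\delta$, the region $x\ge\delta/2$ is forward invariant, whatever $\mu(t)\in[0,1]$ does. Changing the vector field inside $|x|<\delta/4$ moves the bifurcation point and changes none of these solutions.

4. Theorem 1 gives no rate of convergence, and it does not cover a drifting $\mu_0$. A time-invariant law with an exponentially stable equilibrium, as in [1], would be preferable in both respects. Such a law cannot be universal.

**Theorem 2.** *Consider a $C^1$ law $\dot\xi=G(\xi,y)$, $\mu=\varphi(\xi)$, of any finite dimension. Suppose that, applied to $\dot x=(\mu-\mu_0)x$, $y=x$, with $0<\mu_0<1$, it has an exponentially stable equilibrium $(x^*,\xi^*)$ with $x^*\ne0$. Then for every $\mu_1\in(0,\mu_0)$ there is a third-order linear system with scalar output, satisfying (H1) and (H2), such that $\alpha$ vanishes only at $\mu_1$ and the closed loop has an exponentially stable equilibrium at which $\mu=\mu_0$.*

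The proof adds a weakly unstable oscillation that the adaptation loop itself damps, and so conceals.

*Proof.* Necessarily $\varphi(\xi^*)=\mu_0$. Let $\Gamma(s)$ be the transfer function of the linearized law. The linearized closed loop has the Hurwitz characteristic polynomial $\det(sI-\partial_\xi G)\,(s-x^*\Gamma(s))$. Hence $\Gamma\not\equiv0$. The transfer function from a disturbance added to $y$ to the variation of $\mu$ is $\Psi=s\Gamma/(s-x^*\Gamma)$. Choose $\omega>0$ with $\Psi(i\omega)\ne0$, and put $b=-x^*\overline{\Psi(i\omega)}$.

With $\zeta\in\mathbb C$ and $\epsilon>0$, consider

$$\dot x=(\mu-\mu_0)x,\qquad\dot\zeta=\big(i\omega+\epsilon^2(\mu-\mu_1)\big)\zeta+\epsilon b(\mu-\mu_0)x,\qquad y=x+\operatorname{Re}\zeta.$$

Here $\alpha(\mu)=\max\{\mu-\mu_0,\ \epsilon^2(\mu-\mu_1)\}$, which has the sign of $\mu-\mu_1$. The system is observable for all $\mu\in[0,1]$ when $\epsilon=0$, and hence when $\epsilon$ is small.

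The point $(x^*,0,\xi^*)$ is a closed-loop equilibrium. At $\epsilon=0$, the spectrum of its Jacobian consists of the original stable eigenvalues and the simple eigenvalues $\pm i\omega$. Complexify, treating $\zeta$ and $\bar\zeta$ as independent coordinates. The left eigenvector for $i\omega$ is the coordinate $\zeta$. The right eigenvector has $\zeta=1$ and $\bar\zeta=0$, and its variation of $\mu$ is $\Psi(i\omega)/2$. The perturbed eigenvalue is therefore

$$i\omega+\tfrac12\epsilon bx^*\Psi(i\omega)+O(\epsilon^2)=i\omega-\tfrac12\epsilon|x^*\Psi(i\omega)|^2+O(\epsilon^2).$$

So the Jacobian is Hurwitz for small $\epsilon>0$. □

## 3 A network of self-tuning units

One parameter can in general make only one mode critical. We now ask whether many parameters, each adapted locally, can make every mode critical. The main example is an array of oscillators (8), coupled through a potential $U$:

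$$\ddot q_i+(\mu_{0,i}-\mu_i)\dot q_i+\lambda_i\dot q_i^3+\frac{\partial U}{\partial q_i}(q)=u_i(t),\qquad\dot\mu_i=\kappa_i\Big(\frac at-\dot q_i^{\,2}\Big).\tag{9}$$

To include neural networks, we allow a matrix of gains. Fix $a>0$ and rates $\kappa_{ij}=\kappa_{ji}\ge0$ with $\kappa_{ii}>0$, for $1\le i,j\le N$. Let $\mathcal M$ be the space of symmetric $N\times N$ matrices whose $(i,j)$ entry vanishes whenever $\kappa_{ij}=0$. Let $M_0\in\mathcal M$ be unknown. Write $x=(y,q)\in\mathbb R^N\times\mathbb R^{n-N}$, where $q$ may be absent. For $t\ge1$ and $M\in\mathcal M$, consider

$$\dot x=F(t,x)+\big((M-M_0)y,\;0\big),\tag{10}$$

$$\dot M_{ij}=\kappa_{ij}\Big(\frac at\,\delta_{ij}-y_iy_j\Big).\tag{11}$$

We assume that $F$ and $\partial_xF$ are continuous, and that the following conditions hold.

- **(N1)** For some $C^1$ function $U(q)\ge|q|^2/K$, the energy $E=\frac12|y|^2+U(q)$ satisfies $\nabla E\cdot F\le K|y|/t$.
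- **(N2)** $|\operatorname{div}_xF|\le K(|y|^2+1/t)$.
- **(N3)** As $t\to\infty$, $F(t,\cdot)$ converges in $C^1$ on compact sets to a field $F_\infty$ with $F_\infty(0)=0$. The only solution of $\dot x=F_\infty(x)$ that is bounded on $\mathbb R$ and has $y\equiv0$ is $x\equiv0$.

Condition (N2) expresses that the lasting linear losses are all contained in $M_0$. The linearization of the limiting network, with the gains frozen, is

$$A(M)=DF_\infty(0)+\begin{pmatrix}M-M_0&0\\0&0\end{pmatrix}.$$

**Theorem 3.** *Assume (N1)–(N3). Every solution of (10)–(11) exists for all $t\ge1$. For almost every initial condition in $\mathbb R^n\times\mathcal M$, the matrix $M(t)$ is bounded, $x(t)\to0$, and the real parts of all $n$ eigenvalues of $A(M(t))$ tend to zero.*

The proof uses one quantity in two ways. The trace of $M-M_0$ governs both the supply of energy and the expansion of phase volume. Volume cannot expand quickly along typical solutions, and the energy is nonnegative. Together these facts force the trace to zero. Lemma 1 then excludes eigenvalues in the right half plane, and the zero trace excludes eigenvalues in the left half plane.

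*Proof.* Put

$$\Delta=M-M_0,\qquad\tau=\operatorname{tr}\Delta,\qquad S(t)=\int_1^t\tau,\qquad H=E+\sum_{\kappa_{ij}>0}\frac{\Delta_{ij}^2}{2\kappa_{ij}},$$

where the sum runs over ordered pairs. The terms $y^T\Delta y$ cancel in the derivative of $H$, so

$$\dot H=\nabla E\cdot F+a\tau/t.\tag{12}$$

*Step 1: a first bound.* By (N1) and (12), $\dot H\le K\sqrt H/t$. Hence all solutions exist for $t\ge1$. Fix a closed ball $\mathcal B$ of initial conditions. Uniformly on $\mathcal B$,

$$|x(t)|+\|\Delta(t)\|\le K(1+\ln t),\qquad\int_1^t|y|^2\le K(1+\ln t).\tag{13}$$

The second bound follows from the first, because the derivative of $\sum_i\Delta_{ii}/\kappa_{ii}$ is $Na/t-|y|^2$. The Cauchy–Schwarz inequality on dyadic intervals then gives $\int_1^\infty|y|/t\,dt<\infty$.

*Step 2: phase volume.* Let $\Phi_t$ be the flow from time $1$ to time $t$, and let $J_t=\det D\Phi_t$. The divergence of (10)–(11) is $\operatorname{div}_xF+\tau$. By Liouville's formula, (N2) and (13),

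$$|\ln J_t-S(t)|\le K(1+\ln t).\tag{14}$$

By (13), the integral $\int_{\mathcal B}J_t=\operatorname{vol}\Phi_t(\mathcal B)$ grows at most like a power of $\ln t$. By Markov's inequality, the volumes of the sets $\{J_j>j^2\}\subset\mathcal B$ are summable over integers $j$. So for almost every initial condition, $J_j\le j^2$ for all large $j$. With (13) and (14), this gives

$$S(t)\le K(1+\ln t)\qquad(t\ge1),\tag{15}$$

where $K$ may depend on the solution. Call a solution *typical* if it satisfies (15). Steps 3 and 4 concern typical solutions.

*Step 3: the trace tends to zero.* By (12),

$$\frac d{dt}\Big(H-\frac{aS}t\Big)=\nabla E\cdot F+\frac{aS}{t^2}.$$

Each term on the right has an integrable positive part, by Step 1 and (15). The function $H-aS/t$ is bounded below, again by (15). Therefore both terms are absolutely integrable, and $H-aS/t$ converges. Since $S/t$ is bounded above, $H$ is bounded. So the solution is bounded.

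As a function of $\ln t$, the ratio $S/t$ is absolutely integrable and has the bounded derivative $\tau-S/t$. Hence it tends to zero. With (14), we have

$$S(t)=o(t),\qquad\ln J_t=o(t).\tag{16}$$

Next put $k=a\sum_i\kappa_{ii}$. Then

$$\dot\tau=\frac kt-\sum_i\kappa_{ii}y_i^2\le\frac kt.\tag{17}$$

For every $\ell>1$ it follows that

$$\tau(\ell t)-k\ln\ell\le\frac{S(\ell t)-S(t)}{(\ell-1)t}\le\tau(t)+k\ln\ell.$$

The middle term tends to zero by (16). Letting $t\to\infty$ and then $\ell\to1$ gives $\tau\to0$.

*Step 4: the state tends to zero and the gains slow down.* Integrate (17), and then (11). For each fixed $\ell>1$,

$$\int_t^{\ell t}|y|^2+\sup_{t\le s\le\ell t}\|M(s)-M(t)\|\le K_1\ln\ell+o(1),\tag{18}$$

where $K_1$ depends only on $a$ and the rates. In particular $\int_t^{t+1}|y|^2\to0$. Since $\dot x$ is bounded, $y\to0$.

Let $t_j\to\infty$. By the Arzelà–Ascoli theorem, a subsequence of the translates $x(t_j+\cdot)$ converges locally uniformly. The limit is a bounded solution of $\dot x=F_\infty(x)$ on $\mathbb R$ with $y\equiv0$. It vanishes by (N3). Hence $x\to0$.

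*Step 5: unstable limit points are exceptional.* Suppose that $A(M_*)$ has an eigenvalue with positive real part. Let $\gamma,\eta$ be given by Lemma 1 for this matrix. Let $0<\rho\le1/2$ and $1<\ell\le2$ be numbers to be fixed below. For an integer $T$, let $\mathcal B_T\subset\mathcal B$ be the compact set of initial conditions for which

$$J_T\ge e^{-\gamma(\ell-1)T/2},\qquad\text{and}\qquad|x|\le\rho,\quad\|M-M_*\|\le2\rho\quad\text{on }[T,\ell T].$$

For these solutions, (17) gives $\int_T^{\ell T}|y|^2\le K$, with $K$ independent of $\rho$, $\ell$ and $T$. Take two of them with the same $M(T)$, and put $d=x-x'$. By (11),

$$\|M(t)-M'(t)\|\le K\int_T^t(|y|+|y'|)\,|d|\le K\Big(\int_T^t|d|^2\Big)^{1/2}.$$

Subtracting the two copies of (10) gives

$$|\dot d-A(M_*)d|\le\Big(\sup_{|\xi|\le\rho}\|\partial_xF(t,\xi)-DF_\infty(0)\|+2\rho\Big)|d|+K\rho\Big(\int_T^t|d|^2\Big)^{1/2}.$$

By (N3), we can fix $\rho$ so small that both coefficients are at most $\eta$ for all large $T$. We then fix $\ell$ with $2K_1\ln\ell<\rho$.

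Lemma 1 gives $\operatorname{vol}\Phi_T(\mathcal B_T)\le Ke^{-\gamma(\ell-1)T}$. The lower bound on $J_T$ turns this into

$$\operatorname{vol}\mathcal B_T\le Ke^{-\gamma(\ell-1)T/2}.$$

So almost every initial condition belongs to only finitely many $\mathcal B_T$.

Now suppose that a typical solution has $\|M(t_j)-M_*\|<\rho$ along a sequence $t_j\to\infty$. Put $T_j=\lceil t_j\rceil$. For large $j$ we have $[T_j,\ell T_j]\subset[t_j,\ell^2t_j]$. By (16), (18) and $x\to0$, the initial condition belongs to $\mathcal B_{T_j}$ for all large $j$. Such initial conditions therefore form a null set.

Countably many open balls $\|M-M_*\|<\rho$ cover the set of $M$ for which $A(M)$ has an eigenvalue with positive real part. Thus, for almost every initial condition, no limit point $M_\infty$ of $M(t)$ lies in that set. By (N2), $\operatorname{tr}DF_\infty(0)=0$, so Step 3 gives $\operatorname{tr}A(M_\infty)=0$. All eigenvalues of $A(M_\infty)$ therefore lie on the imaginary axis. Since $M(t)$ is bounded, the theorem follows. □

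### Discussion of Theorem 3

1. For the oscillator array we obtain a global result that retains the cubic damping.

**Corollary 1.** *In (9), let $\lambda_i\ge0$, $\kappa_i>0$ and $u(t)=O(1/t)$. Let $U$ be $C^2$, with $U(0)=0$, $U(q)\ge|q|^2/K$, and no critical point other than $0$. Then, for almost every initial condition, all $2N$ roots of*
$$\det\big(s^2I-s\operatorname{diag}(\mu_i(t)-\mu_{0,i})+U''(0)\big)$$
*approach the imaginary axis. Moreover, every diagonal matrix $\Omega_0$ with distinct positive entries has a neighborhood such that, if $U''(0)$ lies in it, these solutions satisfy $\mu_i(t)\to\mu_{0,i}$ for all $i$.*

*Proof.* Take $y=\dot q$ and diagonal $M$. Then
$$\nabla E\cdot F=y\cdot u-\sum_i\lambda_iy_i^4,\qquad\operatorname{div}F=-3\sum_i\lambda_iy_i^2.$$
Along an unforced solution, $y\equiv0$ forces $\nabla U(q)=0$. So (N1)–(N3) hold, and Theorem 3 gives the first assertion.

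For the second, let $\chi(s)=\det(s^2I-s\operatorname{diag}(p)+\Omega)$. It suffices to show that, for $\Omega$ near $\Omega_0=\operatorname{diag}(\omega_i^2)$, the roots of $\chi$ are all imaginary only if $p=0$. Suppose instead that they are all imaginary along a sequence with $\Omega\to\Omega_0$ and $p\ne0$.

The squares of the roots sum to $|p|^2-2\operatorname{tr}\Omega\le0$, so $p$ is bounded. At $\Omega_0$ we have $\chi=\prod_i(s^2-p_is+\omega_i^2)$, so every limit point of $p$ is zero. Along the sequence, $\chi$ is an even polynomial. But the odd part of $\chi$ vanishes at $p=0$ for every $\Omega$, and its derivative with respect to $p$ at $(0,\Omega_0)$ is the injective map
$$p\mapsto-s\sum_ip_i\prod_{j\ne i}(s^2+\omega_j^2).$$
So near $(0,\Omega_0)$ the odd part vanishes only for $p=0$, a contradiction. □

For $N=1$ this gives exact, almost global tuning of (8), with $\lambda\ge0$, $u=O(1/t)$ and no knowledge of $\omega$.

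2. The theorem also applies to anti-Hebbian networks.

**Corollary 2.** *Let $\kappa>0$, $\nu\ge0$ and $u(t)=O(t^{(\nu-1)/2})$. Consider*
$$\dot x=Wx+u(t),\qquad\dot W=\frac\kappa t\big(I-t^{-\nu}xx^T\big).$$
*For almost every initial condition in $\mathbb R^N\times\mathbb R^{N\times N}$, the matrix $W(t)$ is bounded and all its eigenvalues approach the imaginary axis.*

*Proof.* The skew-symmetric part $\Sigma$ of $W$ is constant. Let $M$ be the symmetric part, and put $b=(1+\nu)/2$ and $y=t^{-b}x$. This gives (10)–(11) with $a=1$, $\kappa_{ij}=\kappa$, $M_0=0$ and
$$F(t,y)=\Sigma y-\frac bt\,y+t^{-b}u(t).$$
Conditions (N1)–(N3) hold. Apply Theorem 3 for each $\Sigma$, and then Fubini's theorem. □

For $\nu=0$ this is the rule of [7] with learning rate $\kappa/t$. The activity then persists in every direction, since boundedness of $W$ gives
$$\frac1{\ln t}\int_1^tx(s)x(s)^T\,\frac{ds}s\to I.$$
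For $\nu=1$, every bounded stimulus is allowed.

3. The theorem fails if the set point $a/t$ is replaced by a constant $a$. Let $F$ be time-invariant, divergence-free and energy-conserving. Then $\dot H=a\tau$ and the divergence of the closed loop is $\tau$. So the finite measure with density $e^{-H/a}$ is invariant, as in [13]. By Poincaré recurrence, almost every solution keeps returning close to its initial mistuning.

4. Theorem 3 does not assert that $M(t)$ converges. Parameter values other than $M_0$ may also make every mode critical. An example is a pair of identical coupled oscillators with small, opposite gains. The proof also requires a common set point and cancellable linear losses. We leave open what survives when these two conditions hold only approximately.

## A A volume estimate

**Lemma 1.** *Let $A$ be a real $n\times n$ matrix with an eigenvalue of positive real part. There are $\gamma,\eta,K>0$ with the following property. Let $T<T'$, and let $Z$ be a compact subset of the ball of radius $R$ about the origin in $\mathbb R^n\times\mathbb R^k$. Suppose that each $(v_0,p)\in Z$ is assigned an absolutely continuous curve $v:[T,T']\to\mathbb R^n$ with $v(T)=v_0$ and $|v(T')|\le R$. Suppose that, for any two points of $Z$ with the same $p$, the difference $d$ of their curves satisfies*

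$$|\dot d-Ad|\le\eta|d|+\eta\Big(\int_T^t|d|^2\Big)^{1/2}\quad\text{almost everywhere.}$$

*Then $\operatorname{vol}Z\le K(2R)^{n+k}e^{-\gamma(T'-T)}$.*

*Proof.* Choose $\gamma>0$ such that $A-\gamma I$ has no imaginary eigenvalue and has a nontrivial unstable subspace. Solve Lyapunov equations on its stable and unstable subspaces and rescale. This gives a symmetric matrix $Q$, positive definite on the unstable subspace, with

$$(A-\gamma I)^TQ+Q(A-\gamma I)\ge2I.$$

Fix a unit vector $w$ with $w^TQw>0$. Choose $\eta$ with $\eta\|Q\|\le\min\{1/3,2\gamma\}$.

For $d$ as in the statement, put $Y=\int_T^t|d|^2$ and $V=d^TQd-Y$. Then

$$\dot V\ge2\gamma V+2\gamma Y+|d|^2-\eta\|Q\|\,(3|d|^2+Y)\ge2\gamma V.$$

If $d(T)$ is a multiple of $w$, it follows that

$$4R^2\|Q\|\ge V(T')\ge e^{2\gamma(T'-T)}\,(w^TQw)\,|d(T)|^2.$$

So every line parallel to $(w,0)$ meets $Z$ in a set of diameter at most $2KRe^{-\gamma(T'-T)}$. The projection of $Z$ along these lines has volume at most $(2R)^{n+k-1}$. Fubini's theorem completes the proof. □
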